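# The Price of Resolution: Sharp Uniform Approximation Rates for Spatially Varying Single-layer Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The theory of spatially varying neural network priors rests on an approximation lemma. If the weights representing an imaging effect function lie on an $r$-dimensional set, then $K$ hidden units approximate it uniformly with error $K^{-1/2-1/r}$, up to a logarithm. We show that this rate does not hold uniformly in the number of voxels $p$, and we find the rate that does. For the ReLU activation, images in an $L^2$ ball, bounded weight functions and dimension measured in $L^2$, the worst-case error is

$$K^{-1/2-1/r}\min\{p^{1/2},\,K^{1/(r+2)}\}$$

up to logarithmic factors, once $p$ exceeds a power of $\log K$. The resolution-free exponent is therefore $1/2+2/\{r(r+2)\}$. One fixed function attains the lower bound against all ReLU networks, with no restriction on their weights or biases. We also find the sharp exponents for spatially smooth weights and for the activations $y_+^{1+\kappa}$, $0\le\kappa<1$. As a consequence we determine, up to logarithms, the width that the ReLU prior needs in order to charge a uniform neighborhood of the truth at every resolution.

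## 1. Introduction

Scalar-on-image regression relates an outcome to an image whose voxels usually far outnumber the subjects. A guarantee for such a model is most useful when it does not deteriorate as the resolution grows. Wu, Wu and Kang (2025) proposed a spatially varying single-layer neural network (SV-NN) prior, whose weights follow the soft-thresholded Gaussian process of Kang et al. (2018). They take the true effect to be a mixture of hidden units over an $r$-dimensional set of weights. For any Lipschitz activation, their Lemma 1 gives a network of width $K$ with uniform error at most

$$C(\log K/K)^{1/2}K^{-1/r}. \tag{1}$$

They describe this bound as dimension independent and apply it when $p$ grows faster than $K^2$. It is derived from Mhaskar (2020), whose constant may depend on the ambient dimension. This leaves open whether (1) holds with a constant free of $p$.

Earlier results make this plausible. Random sampling gives the dimension-free rate $K^{-1/2}$ (Barron, 1993; Bach, 2017), and sampling bounds extend to functional inputs (Yang and Xiang, 2022; Sonoda et al., 2026). In root mean square, under any fixed distribution of bounded inputs, stratified sampling gives $K^{-1/2-1/r}$ with no dependence on $p$ (Makovoz, 1996).

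In the uniform norm, the corresponding improvements carry constants that grow with the dimension (Bourgain and Lindenstrauss, 1988; Klusowski and Barron, 2018; Mhaskar, 2020). Mhaskar and Mao (2024) showed that polynomial growth suffices. Sharp rates are known for the full ReLU variation class in fixed dimension (Bourgain et al., 1989; Siegel and Xu, 2024; Siegel, 2025). Lower bounds in this literature are usually proved for a fixed input distribution. By Makovoz's bound, no such argument can refute (1).

In this paper, we determine the joint dependence of the uniform error on width and resolution. Suppose the weight functions have $s$ bounded derivatives on a $d$-dimensional domain and the activation has Hölder smoothness $1+\kappa\in[1,2]$. Define

$$\lambda=\min\Big\{\frac r{r+2},\frac d{2s+d}\Big\},\qquad R(K,p)=K^{-1/2-(1+\kappa)/r}\min\{p^{1/2},K^{\lambda/r}\}. \tag{2}$$

For images in an $L^2$ ball, we prove an upper bound of order $R(K,p)$ up to a logarithm. For the activations $y_+^{1+\kappa}$ with $\kappa<1$, and $p$ at least a power of $\log K$, we prove a lower bound that matches it up to logarithms. The lower bound covers all ReLU networks, and all networks with other Lipschitz activations whose weights are quasi-polynomially bounded.

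For ReLU, the constant in (1) must therefore grow essentially like $\sqrt p$ until $p$ reaches $K^{2\lambda/r}$. No finite amount of spatial smoothness removes the loss. For the sigmoid and the hyperbolic tangent, in contrast, the rate (1) does hold uniformly in $p$.

Several tools come from earlier work. The upper bound uses stratified sampling as in Makovoz (1996) and Klusowski and Barron (2018). The lower bound tests against a Riesz product, a classical device for uniform estimates (e.g., Temlyakov, 1995). As in Eldan and Shamir (2016), it uses the fact that the spectrum of a hidden unit lies on a line. We control the product by the method of bounded independence plus noise (Haramaty et al., 2018), through the decomposition of Forbes and Kelley (2018, Proposition 6.1). To handle unbounded ReLU weights we restrict to a generic line and sum by parts, as Zhu and Ren (2026) do for depth separation.

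Section 2 describes the model and constructs the hard function. Section 3 states the bounds and their consequence for the prior. Section 4 concludes, and Appendix A contains the proofs.

## 2. Method

### 2.1 Imaging Effect Functions and Networks

Let $\mathcal B=[0,1]^d$, and let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(\mathcal B)$. A *resolution* $p$ is a power of $2^d$, and corresponds to the partition of $\mathcal B$ into $p$ congruent cubes $\mathcal S_1,\dots,\mathcal S_p$. Let $\mathbb X_p$ be the set of images $X$ that are constant on these voxels and satisfy $\|X\|_2\le1$. We also allow $p=\infty$, with $\mathbb X_\infty$ the unit ball of $L^2(\mathcal B)$. Write $\|f\|_{\mathbb X_p}=\sup_{X\in\mathbb X_p}|f(X)|$.

Given an activation $h$ and a signed measure $\tau$ on intensity functions, the imaging effect function and a network of width $K$ are

$$f(X)=\int h(\langle\phi,X\rangle)\,\tau(d\phi),\qquad \psi(X)=K^{-1}\sum_{k=1}^K\zeta_k\,h(\langle\phi_k,X\rangle). \tag{3}$$

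For finite $p$ we have $\langle\phi,X\rangle=\sum_l\beta(\mathcal S_l)X(\mathcal S_l)$ with $\beta(\mathcal S_l)=\int_{\mathcal S_l}\phi$, so (3) is the model of Wu, Wu and Kang (2025).

The lower bound applies to two wider families. A *ReLU network* of width $K$ is any function $\sum_{k\le K}c_k(\langle\phi_k,X\rangle-b_k)_+$ with $c_k,b_k\in\mathbb R$ and $\phi_k\in L^2(\mathcal B)$. A *generalized network* of width $K$ is any function $\sum_{k\le K}h_k(\langle\phi_k,X\rangle)$ with $\|\phi_k\|_2\le1$ and Lipschitz profiles $h_k:[-1,1]\to\mathbb R$. Its *size* is $\sum_k\{\|h_k\|_\infty+\operatorname{Lip}(h_k)\}$.

### 2.2 A Hard Imaging Effect Function

Fix $r>0$ and an integer $s\ge0$. Put $a=\max\{1/r,s/d\}$, so that $\lambda=1/(2a+1)$ and $2\lambda/r<1$. We build a measure $\tau^*$ out of blocks placed in disjoint image regions.

**Blocks.** A block is a pair $(N,D)$, where $N=2^j$ with $j\ge1$, and $D$ is a power of two with $1\le D\le N^{2\lambda/r}$. The last inequality is equivalent to

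$$N^{-1/r}D^{1/2}\le D^{-a}. \tag{4}$$

Put $L=j^2$, $q=64L^3$ and $n_j=\lceil3\log_2j\rceil+2$.

There are at most $j$ blocks for each $j$, and $\sum_jj2^{-n_j}<1/2$. By Kraft's inequality we can give the blocks prefix-free binary code words of lengths $n_j$, all starting with $0$. Each word names a dyadic interval in $[0,1/2]$. The $d$th power of that interval is the *region* $Q$ of the block. Distinct regions have disjoint interiors.

Choose unit vectors $u_i\in\mathbb R^q$, indexed by $i\in\{0,1\}^j$, such that

$$|u_i^\top u_{i'}|\le1/(4L)\qquad(i\ne i'). \tag{5}$$

They exist: by Hoeffding's inequality, independent uniform draws from $\{\pm q^{-1/2}\}^q$ violate (5) with probability at most $N(N-1)e^{-2L}<1$. The first $\log_2D$ digits of $i$ define its *group* $g(i)\in\{1,\dots,D\}$.

**Atoms.** Fix a nonnegative $C^\infty$ function with compact support in $(0,1)^d$ and integral one. The *bump* of a cube is this function transported to the cube by translation and dilation, so its average over the cube is one.

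Split $Q$ into $G$ congruent subcubes, where $G$ is the least power of $2^d$ with $G\ge q+D$. Then $G\le2^{d+1}qD$. Let $b$ be the sum of the bumps of these subcubes. Let $W_1,\dots,W_{q+D}$ vanish outside $Q$ and take on the subcubes the values $\pm1$ given by distinct rows of a Hadamard matrix of order $G$. Then

$$\langle W_l,W_{l'}\rangle=\langle bW_l,W_{l'}\rangle=2^{-dn_j}\,1\{l=l'\}. \tag{6}$$

With $\epsilon_j=q^{-1/2-s/d}2^{-(s+1/r)n_j}$, the $N$ *atoms* of the block are

$$\varphi_i=\epsilon_jN^{-1/r}\,b\,\Big\{\sum_{l=1}^qu_{il}W_l+D^{1/2}W_{q+g(i)}\Big\}. \tag{7}$$

**The measure.** Let $k_0=\lceil2r\rceil$, and let $b_0,\dots,b_{k_0-1}$ be the bumps of disjoint dyadic cubes in $[1/2,1]^d$. For $\omega\in\{0,1\}^{\mathbb N}$ define

$$\phi_\omega=c_0\Big\{\sum_{l=0}^{k_0-1}b_l+\sum_{n\ge1}\omega_n2^{-n/r}b_{n\bmod k_0}+\varphi(\omega)\Big\}. \tag{8}$$

If $\omega$ starts with the code word of a block followed by the digits $i$, then $\varphi(\omega)$ is the atom $\varphi_i$ of that block. If $\omega$ starts with no code word, then $\varphi(\omega)=0$. The small constant $c_0>0$ depends only on $r,s,d$.

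Let $\tau^*$ be the law of $\phi_\omega$ under fair coin tossing, and let $f^*$ be the corresponding function in (3). Neither depends on $K$ or $p$.

The intuition is as follows. An image of unit norm can give a coefficient of order $\pm D^{-1/2}$ to every $W_{q+g}$ at once. By (7), this shifts each group by as much as its internal spread. The image can then align the errors made on the $D$ groups, so that they add instead of cancelling. This gains a factor $D^{1/2}$, and (4) is the limit imposed by dimension and smoothness.

## 3. Theory

Let $\mathcal N(\delta,T,\rho)$ be the number of closed $\delta$-balls in the pseudometric $\rho$ needed to cover $T$. Let $\|\phi\|_{C^s}$ be the largest supremum norm of a partial derivative of $\phi$ of order between $0$ and $s$. The constants $c,C,K_0$ may change from line to line and depend only on $r,s,d,\kappa,M$. In particular, they never depend on $K$ or $p$.

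**Condition 1** *The measure $\tau$ has total variation at most one and compact support $T\subset L^2(\mathcal B)$. For $0<\delta\le1$, we have $\mathcal N(\delta,T,\|\cdot\|_2)\le M\delta^{-r}$, and every $L^2$ ball of radius $\delta$ has $|\tau|$-measure at most $M\delta^r$.*

**Condition 2** *Every $\phi\in T$ satisfies $\|\phi\|_{C^s}\le1$.*

**Condition 3** *On $[-2,2]$, the activation $h$ is bounded by $M$ and is $M$-Lipschitz. Either $\kappa=0$, or $0<\kappa\le1$ and $|h'(y)-h'(y')|\le M|y-y'|^\kappa$ on this interval.*

Condition 1 is $r$-admissibility with its constants made explicit. The case $s=\kappa=0$ asks only for bounded intensities and a Lipschitz activation.

### 3.1 Upper Bound

The number $\lambda$ enters through the entropy of the images, as seen by the hidden units.

**Lemma 1** *Suppose Conditions 1 and 2 hold. Let $\bar\phi_1,\dots,\bar\phi_K$ lie in the closed convex hull of $T$, and put $\rho(X,X')^2=K^{-1}\sum_k\langle\bar\phi_k,X-X'\rangle^2$. Then for $0<u\le1$,*

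$$\log\mathcal N(u,\mathbb X_p,\rho)\le\min\{Cu^{-2\lambda},\ p\log(3/u)\}.$$

Lemma 2 turns this into a bound on the sampling error.

**Lemma 2** *In the setting of Lemma 1, let $\|v_k\|_2\le\delta\le1$ and $|c_k|\le1$, and let $\varsigma_k$ be independent fair signs. Let $\Phi:[-1,1]\times[-\delta,\delta]\to\mathbb R$ satisfy $\Phi(0,0)=0$ and*

$$|\Phi(A,B)-\Phi(A',B')|\le\Gamma|B-B'|+\varpi(|A-A'|).$$

*Here $\varpi(0)=0$, and $\varpi$ is a minimum of finitely many positive multiples of powers $u^\gamma$ with $0\le\gamma\le1$. Then*

$$E\sup_{X\in\mathbb X_p}\Big|\sum_{k=1}^K\varsigma_kc_k\Phi(\langle\bar\phi_k,X\rangle,\langle v_k,X\rangle)\Big|\le C\sqrt K\Big[\Gamma\delta+\int_0^1\min\{u^{-\lambda},\sqrt{p\log(3/u)}\}\,d\varpi(u)\Big].$$

**Theorem 1** *Suppose Conditions 1–3 hold and $K\ge K_0$.*

*(a) For every resolution $p\le\infty$ there is a network (3), of size at most $K^C$, with*

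$$\|f-\psi\|_{\mathbb X_p}\le C\,R(K,p)\log K.$$

*The logarithm can be omitted if $p=\infty$ and $\kappa\ne\lambda$.*

*(b) If $\kappa\ne\lambda$, there is a network (3) with $\phi_k\in T$ and $|\zeta_k|\le C$ such that*

$$\|f-\psi\|_{\mathbb X_\infty}\le CK^{-1/2-1/r+(\lambda-\kappa)_+/r}.$$

Part (b) gives the rate (1) at all resolutions, without its logarithm, whenever $\kappa>\lambda$. This includes the sigmoid and the hyperbolic tangent.

### 3.2 Lower Bound

We first check that the function of Section 2.2 belongs to the class.

**Lemma 3** *If $\omega$ and $\omega'$ first differ at digit $J$, then*

$$c2^{-J/r}\le\|\phi_\omega-\phi_{\omega'}\|_1\le\|\phi_\omega-\phi_{\omega'}\|_\infty\le C2^{-J/r}.$$

*For small enough $c_0$, the measure $\tau^*$ satisfies Conditions 1 and 2 with some $M=M(r,s,d)$.*

The main step is a test measure that correlates with a block but is nearly invisible to $K$ given hidden units. It has to depend on those units, because no fixed distribution of images can exhibit the lower bound.

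**Lemma 4** *Let $h(y)=y_+^{1+\kappa}$ with $0\le\kappa<1$. For a block with $j$ sufficiently large, put*

$$F(x,t)=N^{-1}\sum_ih\big(u_i^\top x+t_{g(i)}\big),\qquad x\in\mathbb R^q,\ t\in\{\pm1\}^D.$$

*Let $w_1,\dots,w_K\in\mathbb R^q$ with $K\le N/(2L)$. Then there is a signed measure $\mu$ on $\{\|x\|_2\le128L^{5/2}\}\times\{\pm1\}^D$, of total variation at most $2$, such that*

*(a) $\big|\int\exp\{\mathrm i(zw_k^\top x+v^\top t)\}\,d\mu\big|\le5e^{-3L}$ for all $k\le K$, $z\in\mathbb R$ and $v\in\mathbb R^D$;*

*(b) $\int F\,d\mu\ge cL^{-3/2}(D/N)^{1/2}$.*

Lemma 4 suffices for networks of moderate size. The next lemma shows that, after slight smoothing, a bounded ReLU network gains nothing from very large weights.

**Lemma 5** *Let $K\ge2$, and let $V\subset L^2(\mathcal B)$ be a subspace of dimension at most $K$. Let $\psi$ be a ReLU network of width $K$ with $|\psi|\le2$ on the unit ball of $V$. Let $\xi$ be uniform on the ball of radius $\varrho\in(0,1/4]$ in $V$. Then there is a generalized network $\bar\psi$, of width at most $5K$ and size at most $K^C\varrho^{-2}$, such that*

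$$|\bar\psi(y)-E\psi(y+\xi)|\le\varrho\qquad\text{for all }y\in V\text{ with }\|y\|_2\le1/4.$$

**Theorem 2** *Let $h(y)=y_+^{1+\kappa}$ with $0\le\kappa<1$. For every $K\ge K_0$ and every resolution $p$ with $(\log K)^C\le p\le\infty$,*

$$\|f^*-\psi\|_{\mathbb X_p}\ge R(K,p)\,(\log K)^{-C}$$

*holds for (a) every generalized network $\psi$ of width $K$ and size at most $K^{\log K}$, and (b) every ReLU network $\psi$ of width $K$.*

For ReLU, Theorems 1 and 2 identify the optimal resolution-free exponent as

$$\alpha=\frac12+\frac1r\max\Big\{\frac2{r+2},\frac{2s}{2s+d}\Big\}<\frac12+\frac1r. \tag{9}$$

For example, when $r=2$ the exponent in (1) is $1$. The correct value is $3/4$ for bounded intensities, and $11/14$ for three-dimensional images with $s=2$.

The example also fits the normalization of Wu, Wu and Kang (2025). Divide the voxel values by $\sqrt p$ and multiply the intensities by $\sqrt p$. The images then fill the Euclidean unit ball, as in their Condition 4, and the intensities lie in their sieve $\|\phi\|_\infty\le\sqrt p$. Each $\phi_\omega$ is a finite combination of bumps with disjoint compact supports, so it satisfies their Condition 2.

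The Euclidean distance between the rescaled weight vectors is the $L^2$ distance between voxel averages. It is of order $2^{-J/r}$ once the voxels refine the cubes of $b_0,\dots,b_{k_0-1}$, by the proof of Lemma 3. Hence the weights have Euclidean covering numbers at most $C\delta^{-r}$. Their mass condition on $\ell_1$ balls also holds, since these lie inside Euclidean balls of the same radius.

They do not quantify the phrase "$r$-dimensional". With the Euclidean reading, which is dual to their bound on the images, Theorem 2 shows that their Lemma 1 cannot hold with a constant free of $p$. It does not contradict that lemma at a fixed $p$.

### 3.3 Large Support

The SV-NN prior draws the $\zeta_k$ in (3) from a normal distribution and the $\phi_k$ from a soft-thresholded Gaussian process, all independently. Wu, Wu and Kang (2025, Theorem 1) show that it charges each uniform neighborhood of the truth when $p$ and $K$ are large enough. We can now say how large $K$ must be.

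**Corollary 3** *Let $h$ be the ReLU, let $\alpha$ be as in (9), and let $\varepsilon>0$ be sufficiently small.*

*(a) Suppose the latent Gaussian process has full support in $C(\mathcal B)$ and $K\ge C\varepsilon^{-1/\alpha}$. Then $\Pr(\|\psi-f\|_{\mathbb X_p}<\varepsilon)>0$ for every $f$ satisfying Conditions 1 and 2 and every finite resolution $p$.*

*(b) Suppose $K\le\varepsilon^{-1/\alpha}\{\log(1/\varepsilon)\}^{-C}$ and $p\ge\varepsilon^{-1/\alpha}$. Then the event $\|\psi-f^*\|_{\mathbb X_p}<\varepsilon$ has prior probability zero, and posterior probability zero whatever the data.*

## 4. Conclusion

A low-dimensional set of weights does not make uniform approximation a low-dimensional problem. For the activations $y_+^{1+\kappa}$ with $\kappa<1$, unlimited resolution costs exactly $\lambda$ derivatives in the exponent. The exponent in (1) survives precisely when $\kappa\ge\lambda$. For ReLU, a network that must serve every population of images therefore needs polynomially more units, in the worst case, than one built for a given population.

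Arguments that use (1) only to make the approximation error tend to zero can use Theorem 1 instead. Quantitative uniform statements for ReLU need the exponent (9).

Two questions remain open. We have not matched the logarithmic factors. We have also proved no lower bound when $f$ is built from a smooth activation such as the sigmoid, for which Theorem 1 need not be optimal.

## Appendix A. Proofs

### A.1 Proof of Lemmas

#### A.1.1 Proof of Lemma 1

For each $n\ge1$ there is a subspace of dimension at most $n$ that is within $Cn^{-a}$ of every point of $T$. Indeed, the span of a net gives $Cn^{-1/r}$, and piecewise Taylor polynomials on a regular grid give $Cn^{-s/d}$. The same subspace works for the closed convex hull of $T$. Let $\Pi$ be the orthogonal projection onto it.

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $UX=K^{-1/2}(\langle\bar\phi_k,X\rangle)_{k\le K}$. Then $\sigma_1\le1$ and

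$$n\sigma_{2n}^2\le\sum_{i>n}\sigma_i^2\le\|U-U\Pi\|_{\mathrm{HS}}^2=K^{-1}\sum_k\|\bar\phi_k-\Pi\bar\phi_k\|_2^2\le Cn^{-2a}.$$

Hence $\sigma_n\le Cn^{-a-1/2}=Cn^{-1/(2\lambda)}$. An ellipsoid with semiaxes at most $Cn^{-\gamma}$ has metric entropy at most $C'u^{-1/\gamma}$ at scale $u$ (Carl and Stephani, 1990, Section 1.3). This gives the first bound. The second is the volume bound for a $p$-dimensional ball, since $\rho(X,X')\le\|X-X'\|_2$. ∎

#### A.1.2 Proof of Lemma 2

We use four standard facts about the generic chaining functional $\gamma_2$ (Talagrand, 2014, Chapter 2).

1. A centered process that vanishes at one point and has sub-Gaussian increments for $\rho'$ has expected absolute supremum at most $C\gamma_2(\rho')$.
2. $\gamma_2(\rho_1+\rho_2)\le C\{\gamma_2(\rho_1)+\gamma_2(\rho_2)\}$, as one sees by intersecting partitions.
3. For the canonical metric of a centered Gaussian process, $\gamma_2$ is at most $C$ times the expected supremum.
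4. $\gamma_2(\rho')\le C\int_0^\infty\{\log\mathcal N(u,\cdot,\rho')\}^{1/2}du$.

Put $\rho_1(X,X')=\Gamma\{K^{-1}\sum_k\langle v_k,X-X'\rangle^2\}^{1/2}$ and $\rho_2=\varpi\circ\rho$. The latter is a pseudometric because $\varpi$ is concave and nondecreasing. Jensen's inequality, applied to each power in $\varpi$, gives

$$K^{-1}\sum_k\varpi(|\langle\bar\phi_k,X-X'\rangle|)^2\le\rho_2(X,X')^2.$$

By Hoeffding's inequality, the process in the lemma is therefore sub-Gaussian for $\sqrt K(\rho_1+\rho_2)$. It vanishes at $X=0$.

With $Z_k$ independent standard normal, fact 3 gives $\gamma_2(\rho_1)\le C\Gamma K^{-1/2}E\|\sum_kZ_kv_k\|_2\le C\Gamma\delta$.

For $\rho_2$, we have $\mathcal N(\varpi(u),\mathbb X_p,\rho_2)\le\mathcal N(u,\mathbb X_p,\rho)$, and the right side equals one for $u\ge1$. Fact 4 and Lemma 1 then bound $\gamma_2(\rho_2)$ by $C$ times the stated integral. Facts 1 and 2 finish the proof. ∎

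#### A.1.3 Proof of Lemma 3

The expression in braces in (7) is constant on each subcube and is bounded by $2(qD)^{1/2}$. The subcubes have side $2^{-n_j}G^{-1/d}$. By (4) and the choice of $\epsilon_j$,

$$\|\varphi_i\|_{C^s}\le C\epsilon_jq^{1/2}D^{-a}2^{sn_j}(qD)^{s/d}\le C,\qquad\|\varphi_i\|_\infty\le C(2^{n_j}D)^{-1/r}.$$

The first bound gives Condition 2 for small $c_0$. If $g(i)=g(i')$, the last term of (7) cancels in the difference, so

$$\|\varphi_i-\varphi_{i'}\|_\infty\le C(2^{n_j}N)^{-1/r}.$$

Let $\omega,\omega'$ first differ at digit $J$. Suppose one of them belongs to a block with $2^J>2^{n_j}D$. Then both belong to that block and to the same group. Their atoms coincide if $2^J>2^{n_j}N$, and differ by at most $C2^{-J/r}$ otherwise. In the remaining case, each of $\varphi(\omega),\varphi(\omega')$ has supremum norm at most $C2^{-J/r}$. The series in (8) also differ by at most $C2^{-J/r}$. This proves the upper bound.

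Since $2^{-k_0/r}\le1/4$, the coefficients of $b_{J\bmod k_0}$ in (8) differ by at least $c_02^{-J/r}(1-1/3)$. No other term meets the cube of that bump. This proves the lower bound.

So $\omega\mapsto\phi_\omega$ is continuous, and its range $T$ is compact. The $2^J$ cylinders of length $J$ cover $T$ by sets of diameter at most $C2^{-J/r}$. The preimage of a ball of radius $\delta$ lies in one cylinder of measure at most $C\delta^r$. Condition 1 follows. ∎

#### A.1.4 Proof of Lemma 4

*Step 1: deleting the frequencies that the network can see.* For $\nu\in\mathbb Z^N$ put $\xi_\nu=\sum_i\nu_iu_i$. If $\nu$ has at most $n$ nonzero entries, (5) gives

$$\|\xi_\nu\|_2^2\ge\|\nu\|_2^2-\|\nu\|_1^2/(4L)\ge\{1-n/(4L)\}\|\nu\|_2^2. \tag{10}$$

Call $\nu$ *short* if it has between $1$ and $L$ nonzero entries. For short $\nu,\nu'$ with disjoint supports,

$$|\xi_\nu^\top\xi_{\nu'}|\le\|\nu\|_2\|\nu'\|_2/4\le\|\xi_\nu\|_2\|\xi_{\nu'}\|_2/3.$$

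So the lines spanned by $\xi_\nu$ and $\xi_{\nu'}$ make an angle greater than $\pi/3$.

For each $w_k\ne0$, check whether some short $\nu$ has $\xi_\nu$ within angle $\pi/6$ of the line $\mathbb Rw_k$. If so, delete the indices in the support of one such $\nu$. The set $I$ of surviving indices has $|I|\ge N-KL\ge N/2$. For every short $\nu$ supported in $I$, the vector $\xi_\nu$ makes an angle greater than $\pi/6$ with each of these lines. By (10), such $\nu$ satisfy

$$\|\xi_\nu+zw_k\|_2^2\ge3/16\qquad(k\le K,\ z\in\mathbb R). \tag{11}$$

This also holds when $w_k=0$.

*Step 2: approximate independence.* Let $\sigma=8L$, let $x$ be centered normal with covariance $\sigma^2I_q$, and put $Y_i=u_i^\top x$. For a trigonometric polynomial $P$ in $N$ angles, let $\|P\|_*$ be the sum of the moduli of its coefficients. This norm is submultiplicative.

Let $\vartheta$ be a vector of $N$ independent uniform angles. Suppose $\|P\|_*\le e^{2L^2}$ and each frequency of $P$ has at most $2L$ nonzero entries. By (10), every nonzero frequency has $\|\xi_\nu\|_2^2\ge1/2$. Hence

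$$|EP(Y)-EP(\vartheta)|\le e^{2L^2-\sigma^2/4}=e^{-14L^2}. \tag{12}$$

*Step 3: the measure.* Put $m=N/D$, $\eta=e^{-4}L^{-1/2}$ and

$$S_g=\eta m^{-1/2}\sum_{i\in I,\ g(i)=g}\sin Y_i.$$

Then $\sum_g\|S_g\|_*\le N\le e^L$. With $\vartheta$ in place of $Y$, the $S_g$ are independent and centered, with variance at most $\eta^2$. By Khintchine's inequality, their moments of order $2L$ are then at most $(2L-1)!!\,\eta^{2L}\le(L\eta^2)^L=e^{-8L}$. So (12) gives $ES_g^{2L}\le2e^{-8L}$.

Let $\Omega=\{x:\|x\|_2\le2\sigma\sqrt q,\ \max_g|S_g|\le1\}$, and note that $2\sigma\sqrt q=128L^{5/2}$. Gaussian concentration and Markov's inequality give

$$\Pr(\Omega^c)\le e^{-q/2}+2De^{-8L}\le3e^{-7L}.$$

With $t$ uniform on $\{\pm1\}^D$ and independent of $x$, define $\mu$ by

$$\int\Psi\,d\mu=E\Big[1_\Omega\,\Psi(x,t)\Big\{\prod_{g=1}^D(1+t_gS_g)-1\Big\}\Big].$$

On $\Omega$ the product is a probability density in $t$. So $\mu$ has total variation at most $2$.

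*Step 4: proof of (a).* Averaging over $t$, the integral in (a) becomes $E[1_\Omega e^{\mathrm izw_k^\top x}\,\Xi]$, where

$$\Xi=\prod_g(\cos v_g+\mathrm iS_g\sin v_g)-\prod_g\cos v_g.$$

Expand $\Xi$ into monomials in $S_1,\dots,S_D$. Classify those of degree at least $L$ by the index $g$ of their $L$th factor. This gives the Forbes–Kelley decomposition

$$\Xi=P_0+\sum_{g=1}^DP_g\prod_{g'>g}(\cos v_{g'}+\mathrm iS_{g'}\sin v_{g'}). \tag{13}$$

Here $P_0$ collects the monomials of degrees $1,\dots,L-1$. For $g\ge1$, $P_g$ collects the monomials of degree $L$ that contain $S_g$ in the expansion of $\prod_{g'\le g}(\cos v_{g'}+\mathrm iS_{g'}\sin v_{g'})$.

In each of $P_0,\dots,P_D$, the squared moduli of the coefficients of the monomials sum to at most one, because $\cos^2+\sin^2=1$. Since $\sum_g\|S_g\|_*\le e^L$, each also has $\|\cdot\|_*\le e^{L^2}$. Under $\vartheta$, distinct monomials are orthogonal, and one of degree $n$ has second moment at most $\eta^{2n}$. Applying (12) to $|P_g|^2$ yields

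$$E|P_0|^2\le1,\qquad E|P_g|^2\le2e^{-8L}\quad(g\ge1).$$

Every frequency of $P_0$ is short and supported in $I$, because distinct $S_g$ involve disjoint sets of angles. By (11),

$$|E[e^{\mathrm izw_k^\top x}P_0]|\le e^{L^2-3\sigma^2/32}=e^{-5L^2}.$$

On $\Omega$, the products in (13) have modulus at most one. By the Cauchy–Schwarz inequality, the integral in (a) has modulus at most

$$e^{-5L^2}+\Pr(\Omega^c)^{1/2}+\sqrt2\,De^{-4L}\le5e^{-3L}.$$

*Step 5: proof of (b).* For $t=\pm1$, the function $h(y+t)$ is affine in $t$ with slope $\chi(y)=\{h(y+1)-h(y-1)\}/2$. Therefore

$$\int F\,d\mu=N^{-1}\sum_iE[1_\Omega S_{g(i)}\chi(Y_i)].$$

We have $|\chi(y)|\le2(1+|y|)$, so $E\chi(Y_i)^2\le16\sigma^2$. For $i'\ne i$, the conditional variance of $Y_{i'}$ given $Y_i$ is at least $15\sigma^2/16$, so $|E(\sin Y_{i'}\mid Y_i)|\le e^{-30L^2}$. Put $\Lambda=E[\chi(Y_i)\sin Y_i]$, which does not depend on $i$. Using $|S_g|\le\eta\sqrt m$ on $\Omega^c$, we obtain

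$$\int F\,d\mu\ge\eta m^{-1/2}\Big\{\frac{|I|}N\Lambda-4\sigma m\big(e^{-30L^2}+\sqrt3\,e^{-7L/2}\big)\Big\}. \tag{14}$$

Only the odd part of $\chi$ contributes to $\Lambda$. Since $\kappa<1$, we have $|y|^{1+\kappa}=c_\kappa\int_0^\infty(1-\cos zy)z^{-2-\kappa}dz$ with $c_\kappa>0$. So the odd part is

$$\tfrac14\big(|y+1|^{1+\kappa}-|y-1|^{1+\kappa}\big)=\frac{c_\kappa}2\int_0^\infty\sin(zy)\,\frac{\sin z}{z^{2+\kappa}}\,dz.$$

By Fubini's theorem,

$$\Lambda=\frac{c_\kappa}4\int_0^\infty\big\{e^{-\sigma^2(z-1)^2/2}-e^{-\sigma^2(z+1)^2/2}\big\}\frac{\sin z}{z^{2+\kappa}}\,dz.$$

The integrand is nonnegative on $[0,\pi]$ and bounded below by a positive constant on $[1,1+1/\sigma]$. Its integral over $[\pi,\infty)$ has modulus at most $e^{-2\sigma^2}$. Hence $\Lambda\ge c/L$ for large $L$. Since $m\le e^L$, the error term in (14) is negligible, and (b) follows. ∎

#### A.1.5 Proof of Lemma 5

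For an affine function $\ell$ on $V$, put $\|\ell\|=\|\nabla\ell\|_2+|\ell(0)|$. The one-dimensional marginals of $\xi$ have density at most $C\sqrt K/\varrho$. Hence, for $\ell\ne0$ and $\epsilon>0$,

$$\Pr\{|\ell(\xi)|\le\epsilon\|\ell\|\}\le C\sqrt K\epsilon/\varrho. \tag{15}$$

Indeed, the density bound applies if $\|\nabla\ell\|_2\ge\|\ell\|/4$. Otherwise $|\ell(\xi)|>\|\ell\|/2$ always.

*Step 1: clusters.* On $V$, write $\psi$ as an affine function plus at most $K$ terms $c_k|\ell_k|$. We may take $\ell_k(y)=\langle w_k,y\rangle-b_k$ with unit vectors $w_k\in V$ and distinct zero sets. Define the metric $\Delta(k,l)=\min_\pm\|\ell_k\pm\ell_l\|$.

Terms with $|b_k|\ge1$ are affine on the unit ball, and we absorb them into the affine part. Then $\|\ell_k\|\le2$. For any real $\gamma$, comparing gradients gives $|1-|\gamma||\le\|\ell_k-\gamma\ell_l\|$. Consequently

$$\Delta(k,l)\le3\|\ell_k-\gamma\ell_l\|. \tag{16}$$

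Join $k$ and $l$ when $\Delta(k,l)\le1/(100K)$, and call the connected components *clusters*. Each has diameter at most $1/100$. A cluster in which every $|b_k|>1/2$ contributes an affine function on the ball of radius $1/2$.

*Step 2: a generic line.* Fix any other cluster $\mathcal C$, and choose $k\in\mathcal C$ with $|b_k|\le1/2$. For every $l$ with $\langle w_l,w_k\rangle\ne0$, whether in $\mathcal C$ or not, put

$$\tilde\ell_l=\ell_l/\langle w_l,w_k\rangle,\qquad\tilde c_l=c_l|\langle w_l,w_k\rangle|.$$

Apply (15) with radius $1/10$ and take a union bound over pairs. This gives $y_0$ with $\|y_0\|_2\le1/10$ such that the numbers $z_l=-\tilde\ell_l(y_0)$ satisfy

$$|z_l-z_{l'}|\ge K^{-C}\|\tilde\ell_l-\tilde\ell_{l'}\|\ge K^{-C}\Delta(l,l')/3. \tag{17}$$

The second inequality uses (16).

For $|z|\le0.9$, the function $z\mapsto\psi(y_0+zw_k)$ is bounded by $2$ and equals an affine function plus $\sum_l\tilde c_l|z-z_l|$. For $l\in\mathcal C$ we have $|\langle w_l,w_k\rangle|\ge0.99$ and $|b_l|\le0.51$. So $|z_l|<0.7$ and $1\le\|\nabla\tilde\ell_l\|_2\le\|\tilde\ell_l\|\le2$.

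*Step 3: summation by parts.* Order all the knots $z_l$, and split those of $\mathcal C$ into maximal runs of consecutive knots. Relabel one run as $z_1<\dots<z_n$. Let $\theta_0,\dots,\theta_n$ be the successive slopes along the line, from just before $z_1$ to just after $z_n$. Then $2\tilde c_l=\theta_l-\theta_{l-1}$. So, identically on $V$,

$$2\sum_{l=1}^n\tilde c_l|\tilde\ell_l|=\theta_n|\tilde\ell_n|-\theta_0|\tilde\ell_1|-\sum_{l<n}\theta_l\big(|\tilde\ell_{l+1}|-|\tilde\ell_l|\big).$$

For $1\le l<n$, boundedness and (17) give

$$|\theta_l|\le\frac4{z_{l+1}-z_l}\le\frac{K^C}{\|\tilde\ell_{l+1}-\tilde\ell_l\|}.$$

On each side, the run is followed by a knot of another cluster or by an end of $[-0.9,0.9]$. Either is at distance at least $K^{-C}$. Hence $|\theta_0|,|\theta_n|\le K^C$.

Now sum over all runs and clusters. On the ball of radius $1/2$, the network $\psi$ is an affine function plus a linear combination, with coefficients bounded by $K^C$, of at most $2K$ functions $|\ell|$ and at most $K$ quotients

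$$H_\epsilon=(|\ell+\epsilon\ell'|-|\ell|)/\epsilon.$$

Here $1\le\|\nabla\ell\|_2\le\|\ell\|\le2$, $\|\ell'\|=1$ and $0<\epsilon\le4$. Since $|H_\epsilon|\le1$ and $|\psi|\le2$ on this ball, the affine part also has norm at most $K^C$.

*Step 4: smoothing.* Replace each $\epsilon$ by $\max\{\epsilon,\epsilon_0\}$, and call the result $\tilde\psi$. For $\epsilon\le\epsilon_0$ we have $H_\epsilon=\ell'\operatorname{sgn}\ell$ at all points of the ball where $|\ell|\ge\epsilon_0$. So the replacement changes each quotient only on the slab $|\ell|<\epsilon_0$, and by at most $2$.

Put $\bar\psi(y)=E\tilde\psi(y+\xi)$. For $\|y\|_2\le1/4$, the density bound gives

$$|\bar\psi(y)-E\psi(y+\xi)|\le K^C\epsilon_0/\varrho.$$

Choose $\epsilon_0$ to make the right side equal to $\varrho$. Averaging over translations preserves dependence on a single linear form. So $\bar\psi$ is a generalized network of width at most $4K+1$, and its size is at most $K^C\varrho^{-2}$ for a larger $C$. ∎

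### A.2 Proof of Theorems and Corollary

#### A.2.1 Proof of Theorem 1

It suffices to construct networks of width at most $CK$. We can then replace $K$ by $\lfloor K/C\rfloor$ and pad with zero coefficients.

Put $\delta=K^{-1/r}$. By Condition 1 and the Hahn decomposition, $T$ splits into at most $CK$ Borel sets of diameter at most $\delta$, on each of which $\tau$ has one sign. Divide the measure on a set of mass $w>0$ into $\lceil Kw\rceil$ equal multiples of itself. This gives

$$\tau=\sum_{k\le K'}c_k\tau_k,\qquad K'\le CK,\qquad|c_k|\le1/K,$$

where each $\tau_k$ is a probability measure on a set of diameter at most $\delta$.

Let $\bar\phi_k$ be the mean of $\tau_k$, and draw $\phi_k\sim\tau_k$ independently. Write $A_k=\langle\bar\phi_k,X\rangle$ and $B_k=\langle\phi_k-\bar\phi_k,X\rangle$, so that $|B_k|\le\delta$ and $EB_k=0$. Define

$$\psi_0=\sum_kc_kh(A_k+B_k),\qquad\Phi_0(A,B)=h(A+B)-h(A).$$

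When $\kappa>0$, also define

$$\psi_1=\psi_0-\sum_kc_kh'(A_k)B_k,\qquad\Phi_1(A,B)=\Phi_0(A,B)-h'(A)B.$$

For $n=0,1$ we then have

$$\psi_n-f=\sum_kc_k\{\Phi_n(A_k,B_k)-E\Phi_n(A_k,B_k)\}.$$

The two representations

$$\Phi_0(A,B)-\Phi_0(A',B)=\int_0^B\{h'(A+y)-h'(A'+y)\}dy=\int_{A'}^A\{h'(y+B)-h'(y)\}dy$$

show that Lemma 2 applies to $\Phi_0$ with $\Gamma=M$ and $\varpi(u)=2M\min\{\delta u^\kappa,\delta^\kappa u\}$.

For $\Phi_1$ we have $|\partial_B\Phi_1|\le M\delta^\kappa$ and $|\Phi_1|\le M\delta^{1+\kappa}$. Together with the first representation, this shows that Lemma 2 applies with $\Gamma=M\delta^\kappa$ and $\varpi(u)=2M\min\{\delta u^\kappa,\delta^{1+\kappa}\}$.

Symmetrize, apply Lemma 2 conditionally on the draws, and evaluate the integral. This gives

$$\sqrt K\,E\|\psi_0-f\|_{\mathbb X_\infty}\le C\begin{cases}\delta^{1+\kappa-\lambda},&\kappa<\lambda,\\ \delta\log K,&\kappa=\lambda,\\ \delta,&\kappa>\lambda.\end{cases}$$

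This proves (b). In the same way,

$$\sqrt K\,E\|\psi_1-f\|_{\mathbb X_\infty}\le C\delta^{1+\kappa-\lambda}\qquad(\kappa>\lambda).$$

For finite $p$, take $n=0$ if $\kappa=0$ and $n=1$ otherwise. The second entropy bound gives

$$\sqrt K\,E\|\psi_n-f\|_{\mathbb X_p}\le C\delta^{1+\kappa}\sqrt{p\log K}.$$

It remains to turn $\psi_1$ into a network. Replace $h'(A_k)B_k$ by $\{h(A_k+\epsilon B_k)-h(A_k)\}/\epsilon$ with $\epsilon=K^{-1/(2\kappa)}$. This changes $\psi_1$ by at most $CK^{-1/2}\delta^{1+\kappa}$. The result has at most $3K'$ units, weights in the closed convex hull of $T$, and size at most $K^C$. Choosing the better of the bounds for $\mathbb X_p$ and $\mathbb X_\infty$ proves (a). ∎

#### A.2.2 Proof of Theorem 2

*Step 1: choosing a block.* Let $j$ be the least positive integer with $2^j\ge10Kj^2$, and put $N=2^j$. Then $5K\le N/(2L)$, $N\le CK(\log K)^2$ and $e^L\ge K^{\log K}$. The quantities $L$, $q$, $2^{n_j}$ and $1/\epsilon_j$ are all at most $(\log K)^C$.

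Let $D$ be the largest power of two with

$$D\le\min\{N^{2\lambda/r},\ p/(2^{dn_j+d+1}q)\}.$$

The assumption on $p$ ensures that $D\ge1$. Moreover,

$$D\ge\min\{K^{2\lambda/r},p\}(\log K)^{-C}.$$

Since $2^{dn_j}G\le p$, the functions $W_l$ of the block $(N,D)$ are constant on voxels.

*Step 2: test images.* Put $\theta=(1024L^{5/2})^{-1}$ and

$$X(x,t)=\theta\Big\{\sum_{l=1}^qx_lW_l+D^{-1/2}\sum_{g=1}^Dt_gW_{q+g}\Big\}.$$

For $\|x\|_2\le128L^{5/2}$, this image lies in $\mathbb X_p$ and has norm at most $1/4$, by (6).

If $\omega$ does not start with the code word of this block, then $\langle\phi_\omega,X(x,t)\rangle=0$. If it does, and continues with $i$, then (6) and (7) give

$$\langle\phi_\omega,X(x,t)\rangle=\gamma\,(u_i^\top x+t_{g(i)}),\qquad\gamma=c_0\epsilon_j\theta\,2^{-dn_j}N^{-1/r}.$$

Since $h$ is homogeneous and $h(0)=0$, we obtain $f^*(X(x,t))=2^{-n_j}\gamma^{1+\kappa}F(x,t)$. So any measure $\mu$ supplied by Lemma 4 satisfies

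$$\int f^*(X(x,t))\,d\mu\ge R(K,p)(\log K)^{-C}. \tag{18}$$

*Step 3: proof of (a).* We prove the bound for width up to $5K$, using only the test images. Write

$$\langle\phi_k,X(x,t)\rangle=w_k^\top x+v_k^\top t,$$

and take $\mu$ from Lemma 4 for these $w_k$.

Extend $h_k$ by reflection to a Lipschitz function of period $4$. By Parseval's identity for its derivative and the Cauchy–Schwarz inequality, the moduli of its Fourier coefficients sum to at most $2\{\|h_k\|_\infty+\operatorname{Lip}(h_k)\}$. Applying Lemma 4(a) term by term gives

$$\Big|\int\psi(X(x,t))\,d\mu\Big|\le10K^{\log K}e^{-3L}\le10K^{-2\log K}.$$

For large $K$ this is less than half the right side of (18). Since $\mu$ has total variation at most $2$, some test image has

$$|f^*-\psi|\ge R(K,p)(\log K)^{-C}/4.$$

*Step 4: proof of (b).* Let $\varepsilon=\|f^*-\psi\|_{\mathbb X_p}$. Since $R(K,p)\le1$, we may assume $\varepsilon\le1$. Let $V$ be the span of the $W_l$. Its dimension $q+D$ is at most $K$ for large $K$, because $2\lambda/r<1$.

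On the unit ball of $V$, the function $f^*$ is bounded by $1$ and is $2$-Lipschitz. In particular, $|\psi|\le2$ there. Apply Lemma 5 with $\varrho=K^{-2-2/r}$. It gives a generalized network $\bar\psi$, of width at most $5K$ and polynomial size, with $|f^*-\bar\psi|\le\varepsilon+3\varrho$ on all test images. By Step 3,

$$\varepsilon+3\varrho\ge R(K,p)(\log K)^{-C}.$$

Finally, $R(K,p)\ge K^{-1/2-2/r}$, so the term $3\varrho$ is negligible. ∎

#### A.2.3 Proof of Corollary 3

(a) Consider the map sending a latent path in $C(\mathcal B)$ to the voxel integrals of its soft-thresholded version. It is continuous. It is also onto $\mathbb R^p$, as one sees by placing a suitable multiple of a bump in each voxel. Hence the prior on the output weights and voxel weights has full support in $\mathbb R^{K(p+1)}$.

The condition $\|\psi-f\|_{\mathbb X_p}<\varepsilon$ defines an open set of these parameters. It is nonempty by Theorem 1(b), so it has positive probability.

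(b) Put $K_1=\lfloor\varepsilon^{-1/\alpha}\{\log(1/\varepsilon)\}^{-C}\rfloor$. Since $p\ge K_1\ge K_1^{2\lambda/r}$, we have $R(K_1,p)=K_1^{-\alpha}$. If $C$ is large and $\varepsilon$ is small, Theorem 2(b) shows that every ReLU network of width at most $K_1$ has error at least $\varepsilon$. The event is therefore empty. ∎
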